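\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Problem}{Problem}
\newtheorem{Remark}{Remark}
\newtheorem{Assumption}{Assumption}
\newtheorem{Example}{Example}
\newtheorem{Definition}{Definition}

\begin{document}

\title{An Arc-Length Proof of Fixed-Time Convergence for Two-Sided PL Min-Max Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Garg and Baranwal showed that a rescaled saddle-point flow converges in fixed time when the objective satisfies the two-sided Polyak-{\L}ojasiewicz (PL) inequality and its two variables are weakly coupled. This note derives their theorem from one elementary estimate: the distance that a trajectory has left to travel is at most a constant times the current gradient norm. The proof needs no error bound, no best-response map and no derivative of the duality gap. It also allows twice as much coupling, gives a smaller bound on the settling time, and does not presuppose that a saddle point exists or is unique.
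\end{abstract}

\section{Introduction}
This note concerns continuous-time methods for the problem
\begin{equation}\label{eq:minmax}
    \min_{x\in\mathbb R^n}\max_{y\in\mathbb R^m}F(x,y),
\end{equation}
with no convexity or concavity imposed on $F$. Games and adversarial learning are common sources of such problems \cite{razaviyayn}. The basic method is the saddle-point dynamics (SPD), in which $x$ descends and $y$ ascends along the gradient \cite{cherukuri}.

In minimization, the Polyak-{\L}ojasiewicz (PL) inequality is a standard substitute for strong convexity \cite{karimi}. The authors in \cite{yang} introduced a two-sided version for \eqref{eq:minmax}. It yields convergence when $x$ and $y$ evolve on well-separated time scales \cite{yang,doan}, but on a common time scale it does not rule out periodic orbits \cite{mourrat}. Garg and Baranwal \cite{GB} added a bound on the coupling between $x$ and $y$. Building on \cite{polyakov,gargpanagou}, they showed that a rescaled SPD then reaches a saddle point within a time that does not depend on the initial condition \cite[Theorem~2]{GB}.

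Their proof differentiates the duality gap $\max_yF-\min_xF$. It controls the resulting best responses by an error bound, which is obtained from an auxiliary differential equation as in \cite{karimi}. We know of no other proof of the theorem. The recent discrete-time analysis in \cite{rankawat} also starts from the duality gap. The general rescaling principle in \cite{ozaslan} takes global exponential stability as a hypothesis, together with a globally Lipschitz vector field.

We instead estimate the length of the trajectory directly. Fix a point of the trajectory, and evaluate each player's cost with the opponent frozen there. The PL inequality at that one point limits how far the sum of the two costs can fall. Weak coupling forces this sum to fall further unless the gradient shrinks as the trajectory advances. Comparing the two facts gives the length estimate, and one integration turns it into a time estimate.

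The theorem is due to \cite{GB}, and the tools used here have precedents. Without coupling, our estimate is the classical {\L}ojasiewicz bound on the length of a gradient curve \cite{bolte,gupta}. The sum of the frozen costs is, up to sign, the Nikaid\^o-Isoda function \cite{nikaido}. It also appears in \cite{rankawat}, and frozen opponents are used algorithmically for weakly coupled games in \cite{zindari}. Our choice of the freezing time imitates Ekeland's variational principle \cite{ekeland}. Arc length is used for stability analysis in \cite{bhat} and for normalized gradient flows in \cite{murray}, and the final integration is the one behind the criterion of \cite{polyakov}. The contribution of this note is the direct proof of the length estimate for the coupled flow (Lemma~\ref{lem:length}).

\section{Problem Formulation and Preliminaries}
\noindent\textbf{Notation}: All norms are Euclidean, and $F:\mathbb R^n\times\mathbb R^m\to\mathbb R$ is continuously differentiable. We write $z=(x,y)$ and
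\[
    G(z)=\big(\nabla_xF(x,y),\,-\nabla_yF(x,y)\big),
\]
so that $\|G\|=\|\nabla F\|$.

A \emph{saddle point} always means a global one, that is, a pair $(x^*,y^*)$ with $F(x^*,y)\le F(x^*,y^*)\le F(x,y^*)$ for all $x$ and $y$. Every saddle point solves \eqref{eq:minmax} and is a zero of $G$.

Let $\sigma:[0,\infty)\to[0,\infty)$ be continuous and strictly increasing, with $\sigma(0)=0$. The SPD with speed law $\sigma$ is
\begin{equation}\label{eq:spd}
    \dot z=-\sigma(\|G(z)\|)\,\frac{G(z)}{\|G(z)\|},
\end{equation}
where the right-hand side is defined to be $0$ if $G(z)=0$. This vector field is continuous. The only outside result we use is Peano's theorem with continuation \cite[Ch.~II]{hartman}: for a continuous vector field on a Euclidean space, a $C^1$ solution starts at every point, each solution extends to a maximal interval $[0,\omega)$, and $\omega=\infty$ if the solution is bounded on that interval. A \emph{trajectory} is any such maximal solution. Uniqueness of solutions is not needed.

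\begin{Problem}\label{prob}
For a prescribed $T>0$, choose $\sigma$ so that every trajectory of \eqref{eq:spd} rests at a saddle point of $F$ from time $T$ onward.
\end{Problem}

\begin{Definition}[\cite{polyakov}]
A Lyapunov stable equilibrium $z^*$ is \textnormal{fixed-time stable (FxTS)} if, for some $T<\infty$, every trajectory satisfies $z(t)=z^*$ for all $t\ge T$.
\end{Definition}

\begin{Definition}[\cite{yang}]\label{def:pl}
The \textnormal{two-sided PL inequality} holds with constants $\mu_1,\mu_2>0$ if, for all $x,u\in\mathbb R^n$ and $y,v\in\mathbb R^m$,
\begin{align*}
    2\mu_1\big(F(x,y)-F(u,y)\big)&\le\|\nabla_xF(x,y)\|^2,\\
    2\mu_2\big(F(x,v)-F(x,y)\big)&\le\|\nabla_yF(x,y)\|^2.
\end{align*}
\end{Definition}

At a zero of $G$ both right-hand sides vanish, so every zero of $G$ is a saddle point, as observed in \cite{yang}. With $\mu=\min\{\mu_1,\mu_2\}$, the two inequalities combine to give
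\begin{equation}\label{eq:pl}
    F(x,v)-F(u,y)\le\frac{\|G(x,y)\|^2}{2\mu}.
\end{equation}

\section{Main Results}
The following hypothesis is in force for all the results below.

\begin{Assumption}\label{as:F}
The function $F\in C^1$ satisfies Definition~\ref{def:pl}. Moreover, for some $0\le c<\mu$ and all $x,u,y,v$,
\begin{align*}
    \|\nabla_xF(x,y)-\nabla_xF(x,v)\|&\le c\|y-v\|,\\
    \|\nabla_yF(x,y)-\nabla_yF(u,y)\|&\le c\|x-u\|.
\end{align*}
We write $\kappa=\mu-c>0$.
\end{Assumption}

\begin{Remark}
Assumption~1 of \cite{GB} imposes the same inequalities with $F\in C^{1,1}$ and $c<\mu/2$, so it implies the assumption above.
\end{Remark}

Along a trajectory of \eqref{eq:spd}, put
\[
    g(t)=\|G(z(t))\|,\qquad R(t)=\kappa\int_t^\infty\|\dot z(\tau)\|\,d\tau.
\]
The next lemma shows that $R$, the scaled remaining length, is well defined and bounded by $g$.

\begin{Lemma}\label{lem:length}
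Under Assumption~\ref{as:F}, every trajectory of \eqref{eq:spd} is defined on $[0,\infty)$ and satisfies $R(t)\le g(t)$ for all $t\ge0$.
\end{Lemma}
\noindent See Appendix~\ref{app:lemma} for the proof.

Since $\|\dot z\|=\sigma(g)$ and $\sigma$ is increasing, the lemma gives
\begin{equation}\label{eq:R}
    \dot R=-\kappa\,\sigma(g)\le-\kappa\,\sigma(R).
\end{equation}
It also shows that every saddle point $z^*$ is Lyapunov stable. Indeed,
\begin{equation}\label{eq:stable}
    \|z(t)-z^*\|\le\|z(0)-z^*\|+\|G(z(0))\|/\kappa,
\end{equation}
and the right-hand side tends to $0$ as $z(0)\to z^*$.

We first treat the nominal SPD $\dot z=-G(z)$, for which $\sigma(\rho)=\rho$. This recovers \cite[Theorem~1]{GB} and is not needed for the fixed-time result.

\begin{Theorem}\label{thm:nominal}
Under Assumption~\ref{as:F}, every trajectory of the nominal SPD tends to a saddle point $z^*$, and
\[
    \|z(t)-z^*\|\le\kappa^{-1}\|G(z(0))\|\,e^{-\kappa t}.
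\]
If the saddle point is unique, it is globally asymptotically stable.
\end{Theorem}
\begin{proof}
The trajectory has finite length, so it has a limit $z^*$. By \eqref{eq:R}, $\kappa\|z(t)-z^*\|\le R(t)\le g(0)e^{-\kappa t}$. The function $g=\|\dot z\|$ is integrable and tends to $\|G(z^*)\|$, so $G(z^*)=0$. Stability follows from \eqref{eq:stable}.
\end{proof}

The FxTS-SPD of Garg and Baranwal is
\begin{equation}\label{eq:fxts}
    \dot z=-c_1\frac{G(z)}{\|G(z)\|^{\frac{p_1-2}{p_1-1}}}
           -c_2\frac{G(z)}{\|G(z)\|^{\frac{p_2-2}{p_2-1}}},
\end{equation}
with $c_1,c_2>0$ and $1<p_2<2<p_1$. This is \eqref{eq:spd} with
\[
    \sigma(\rho)=c_1\rho^\alpha+c_2\rho^\beta,\qquad
    \alpha=\tfrac1{p_1-1},\quad\beta=\tfrac1{p_2-1},
\]
where $0<\alpha<1<\beta$. The following statement contains \cite[Theorem~2]{GB}.

\begin{Theorem}\label{thm:main}
Under Assumption~\ref{as:F}, every trajectory of \eqref{eq:fxts}, from any initial condition, is constant and equal to a saddle point on $[T,\infty)$, where
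\begin{equation}\label{eq:T}
    T=\frac1\kappa\int_0^\infty\!\frac{d\rho}{\sigma(\rho)}
    \le\frac1\kappa\left(\frac1{c_1(1-\alpha)}+\frac1{c_2(\beta-1)}\right).
\end{equation}
In particular, a saddle point exists. If it is unique, it is FxTS.
\end{Theorem}
\noindent See Appendix~\ref{app:thm} for the proof. Multiplying $c_1$ and $c_2$ by a common factor divides $T$ by that factor, which settles Problem~\ref{prob}.

\begin{Remark}
Three parts of the argument in \cite{GB} are no longer needed.
\begin{enumerate}
    \item The error bound \cite[Lemma~2]{GB}, together with the auxiliary flow used to prove it.
    \item The differentiation of $\max_yF$ and $\min_xF$. This requires a Danskin-type theorem (see \cite{nouiehed} for the PL setting), which \cite{GB} uses without proof.
    \item The existence and uniqueness of best responses and of the saddle point, which \cite{GB} takes as given.
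\end{enumerate}
In their place, Appendix~\ref{app:lemma} applies the chain rule to $F$ with one argument held fixed, and completes a square.
\end{Remark}

\begin{Remark}
Nothing is lost in the constants. Set
\[
    B=\frac{\mu^{(1-\alpha)/2}}{c_1(1-\alpha)}+\frac{\mu^{(1-\beta)/2}}{c_2(\beta-1)}.
\]
The settling-time bound that follows from inequality (17) and Lemma~1 of \cite{GB} equals $2B/\mu$ at $c=0$ and increases with $c$. Splitting the integral in \eqref{eq:T} at $\rho=\sqrt\mu$ gives $T\le B/(\mu-c)$. This is less than $2B/\mu$ on the whole range $c<\mu/2$ treated there.
\end{Remark}

\section{Case Studies}
Two examples, both computable by hand, clarify the statement of Theorem~\ref{thm:main}.

\begin{Example}[Sharpness for $c=0$]
Let $F(x,y)=\frac\mu2(\|x\|^2-\|y\|^2)$. Then $G(z)=\mu z$, and trajectories move radially to the origin, so Lemma~\ref{lem:length} holds with equality. Under \eqref{eq:fxts} we have $\dot g=-\mu\sigma(g)$, and the origin is reached at time $\mu^{-1}\int_0^{g(0)}d\rho/\sigma(\rho)$. This tends to $T$ as $\|z(0)\|\to\infty$. Hence $T$ cannot be reduced when $c=0$.
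\end{Example}

\begin{Example}[Many saddle points]
For $\phi\in C^1(\mathbb R)$ and $x,y\in\mathbb R^2$, let
\[
    F(x,y)=\tfrac12\big(x_2-\phi(x_1)\big)^2-\tfrac12\big(y_2-\phi(y_1)\big)^2.
\]
The derivatives in $x_2$ and $y_2$ alone give Definition~\ref{def:pl} with $\mu_1=\mu_2=1$, and $c=0$. The saddle points form the surface $x_2=\phi(x_1)$, $y_2=\phi(y_1)$. The choice $\phi=\sin$ gives a nonconvex-nonconcave function. The choice $\phi=0$ shows that the hypotheses of \cite{GB} do not force uniqueness, so in general the limit must be allowed to depend on the trajectory.
\end{Example}

\section{Conclusions}
Under the two-sided PL inequality and weak coupling, the remaining length of an SPD trajectory is at most $\|\nabla F\|/(\mu-c)$, whatever the speed law. The fixed-time theorem of Garg and Baranwal follows because $1/\sigma$ is integrable for their choice of $\sigma$. We do not claim that the threshold $c<\mu$ is optimal.

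\appendices

\section{Proof of Lemma~\ref{lem:length}}\label{app:lemma}
\begin{proof}
It suffices to show that, for $0\le a<b<\omega$,
\begin{equation}\label{eq:length}
    \kappa\int_a^b\|\dot z\|\,dt\le g(a).
\end{equation}
Indeed, the trajectory is then bounded, so $\omega=\infty$, and we may let $b\to\infty$.

Suppose first that $g>0$ on $[a,b]$. Put $\ell(t)=\int_a^t\|\dot z\|\,d\tau$, and let $s$ be the last point of $[a,b]$ at which the continuous function $g+\kappa\ell$ attains its minimum. With $\gamma=g(s)>0$ and $r(t)=\ell(t)-\ell(s)$, this choice gives
\begin{equation}\label{eq:slow}
    g(t)>\gamma-\kappa r(t),\qquad s<t\le b.
\end{equation}
Freeze each player's opponent at time $s$ by setting
\[
    H(w)=F(u,y(s))-F(x(s),v),\qquad w=(u,v).
\]
Then $H(z(s))=0$, and $-H\le\gamma^2/(2\mu)$ everywhere by \eqref{eq:pl}. By Assumption~\ref{as:F}, the vector
\[
    \nabla H(w)-G(w)=
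    \begin{bmatrix}
        \nabla_xF(u,y(s))-\nabla_xF(u,v)\\
        \nabla_yF(u,v)-\nabla_yF(x(s),v)
    \end{bmatrix}
\]
has norm at most $c\|w-z(s)\|$, which is at most $c\,r(t)$ when $w=z(t)$ and $t\ge s$. The velocity $\dot z$ points along $-G(z)$ and has norm $\dot r>0$. Hence, by \eqref{eq:slow} and $\kappa+c=\mu$,
\[
    -\frac{d}{dt}H(z(t))\ge(g-cr)\,\dot r>(\gamma-\mu r)\,\dot r
\]
on $(s,b]$. Integrating from $s$ to any $t\in(s,b]$ yields
\[
    \frac{\gamma^2}{2\mu}\ge-H(z(t))>\gamma r(t)-\frac\mu2r(t)^2,
\]
and therefore $(\gamma-\mu r(t))^2>0$. So the continuous function $r$, which starts at $r(s)=0$, never reaches $\gamma/\mu$. Since $\kappa\le\mu$ and $s$ minimizes $g+\kappa\ell$,
\[
    \kappa\ell(b)=\kappa\ell(s)+\kappa r(b)\le\kappa\ell(s)+g(s)\le g(a).
\]
This is \eqref{eq:length}. By continuity in the endpoints, \eqref{eq:length} also holds when $g$ is only assumed positive on $(a,b)$.

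In general, let $U=\{t\in(a,b):g(t)>0\}$, so that $\dot z=0$ on $(a,b)\setminus U$. For a component $(a',b')$ of this open set, the case just proved gives $g(a')\ge\kappa\int_{a'}^{b'}\|\dot z\|\,dt>0$, which forces $a'=a$. Thus $U$ is empty or is a single interval $(a,b')$, and \eqref{eq:length} follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:thm}
\begin{proof}
The inequality in \eqref{eq:T} follows by using $\sigma(\rho)\ge c_1\rho^\alpha$ on $(0,1]$ and $\sigma(\rho)\ge c_2\rho^\beta$ on $[1,\infty)$. If $R(T)>0$, then $R>0$ on $[0,T]$, and \eqref{eq:R} gives the contradiction
\[
    \kappa T\le\int_0^T\frac{-\dot R}{\sigma(R)}\,dt
    =\int_{R(T)}^{R(0)}\frac{d\rho}{\sigma(\rho)}<\kappa T.
\]
Thus $R(T)=0$, so $z$ is constant on $[T,\infty)$. By \eqref{eq:spd} its value there is a zero of $G$, and hence a saddle point. If the saddle point is unique, this and \eqref{eq:stable} show that it is FxTS.
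\end{proof}

\end{document}
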